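\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DNNF}{\textsf{DNNF}}
\newcommand{\dDNNF}{\textsf{d-DNNF}}
\newcommand{\CNF}{\textsf{CNF}}
\newcommand{\OBDD}{\textsf{OBDD}}
\newcommand{\ANDg}{\textsf{AND}}
\newcommand{\ORg}{\textsf{OR}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{Tight Lower Bounds for Strong Approximation\\ by Non-Deterministic DNNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate knowledge compilation accepts a controlled number of errors in exchange for a smaller representation. A \emph{strong $\eps$-approximation} of a function with $M$ models, with respect to the uniform distribution, may err on $\eps M$ inputs. De~Colnet and Mengel proved that strong approximations of certain linear codes need exponential size in deterministic decomposable negation normal form ({\dDNNF}), and asked for lower bounds without determinism. We answer this question for strong approximation, with a bound that is tight up to a constant factor. A probabilistic construction yields {\CNF} formulas of bounded width with $n$ variables, $O(n)$ clauses and $M=2^{\lfloor 0.34n\rfloor}$ models such that, for all $0\le\eps<1$, every {\DNNF} computing a strong $\eps$-approximation has size $\Omega((1-\eps)M)$. A {\dDNNF} matches this bound whenever $1-\eps\ge M^{-1/2}$. We also show that every satisfiable system of parity constraints that has a strong $\eps$-approximation by a {\DNNF} of size $s$ has an exact {\dDNNF} of size $O(ns^3/(1-\eps))$.
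\end{abstract}

\section{Introduction}

The goal of knowledge compilation is to translate a knowledge base into a language in which queries can be answered efficiently~\cite{DM02}. Circuits in decomposable negation normal form, or {\DNNF}s~\cite{Dar01}, are among the most succinct of these languages. They generalize {\OBDD}s and deterministic {\DNNF}s ({\dDNNF}s), the usual target when models have to be counted exactly. Even so, simple functions can require {\DNNF}s of exponential size~\cite{BCMS16}. Linear codes are a standard example~\cite{DHJSS04,Men16}.

One way around such bounds is to compile a function that is only close to the given one. This works for knapsack constraints~\cite{GKMSVV11} and for some Bayesian network classifiers~\cite{CT20}. De~Colnet and Mengel~\cite{dCM20} studied the limits of the approach. They distinguish \emph{weak} approximation, in which errors are counted relative to all assignments, from \emph{strong} approximation, in which they are counted relative to the models. Their main theorem gives linear codes of length $n$ that are weakly approximated by the constant $0$, but whose strong $\eps$-approximations need {\dDNNF}s of size $2^{\Omega(n)}$. The bound obtained in their proof is $(1-\eps)2^{n/100}/4$.

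That proof adds up errors over disjoint rectangles. Without determinism, one false positive may lie in many rectangles, and the case of general {\DNNF}s was left open in~\cite{dCM20}. The case matters for applications: the models of a {\DNNF} can be counted approximately in randomized polynomial time~\cite{MdC24}, so a user who is content with an approximate count does not need determinism.

In this paper, we settle the question for strong approximation under the uniform distribution. Our main result, Theorem~\ref{thm:main}, gives linear codes with $M=2^{\lfloor 0.34n\rfloor}$ code words whose strong $\eps$-approximations need {\DNNF}s of size $\Omega((1-\eps)M)$. Besides removing determinism, it strengthens the theorem of~\cite{dCM20} in three ways. The exponent grows from $0.01n$ to $0.34n$. The hard functions are {\CNF} formulas of bounded width and linear size, without auxiliary variables; we obtain them by a probabilistic argument. Finally, the bound stays exponential when the false positives outnumber the models by a small exponential factor. For $1-\eps\ge M^{-1/2}$ the bound is optimal up to a constant factor, and it is attained by a circuit that essentially lists code words.

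As a second contribution, we show that the difficulty is not confined to specially chosen codes. For \emph{every} satisfiable system of parity constraints and every fixed $\eps<1$, approximation and non-determinism together save at most a polynomial amount over exact compilation into {\dDNNF} (Theorem~\ref{thm:all}). This yields exponential {\DNNF} lower bounds for approximating the codes of~\cite{dCM20}. It also yields bounds for Tseitin formulas that are exponential in the treewidth, as was known for exact compilation~\cite{dCM21,IRS22}.

The earlier inapproximability results closest to ours concern branching programs~\cite{BSW02}, disjoint rectangles~\cite{Sau03} and deterministic circuits~\cite{dCM20,LC25}. To our knowledge, none of them applies to general {\DNNF}s. Lower bounds proportional to the number of monomials are known for exact monotone arithmetic circuits~\cite{GS12}, where false positives do not arise. Our way of handling shared false positives is as follows. A small {\DNNF} has to accept many mixtures of code words, and many of these mixtures are close to one of their parents. If the code is list decodable, then a mixture is close to few code words, however many rectangles contain it. The use of list decoding to find the parents of a mixture is known from traitor tracing~\cite{SSW03}.

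\paragraph{Outline of the paper.} Section~\ref{sec:prelim} contains the definitions and a structural lemma on {\DNNF}s. Section~\ref{sec:all} treats arbitrary systems of parity constraints. Section~\ref{sec:scattered} constructs the codes for which Section~\ref{sec:tight} proves the tight bound. Open questions are collected in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a set of $n\ge2$ Boolean variables and assignments are vectors over $\F$. The restriction of an assignment $\bx$ to $S\subseteq X$ is $\bx_S$. We identify a Boolean function with its set of models, so $|f|$ is the number of models of $f$. Distances and weights are Hamming distances and weights, logarithms have base~$2$, and $h$ is the binary entropy function.

\paragraph{Decomposable NNF.} We consider circuits with one output whose inputs are literals and whose other gates are {\ANDg}- and {\ORg}-gates of fan-in two. The size $|D|$ of a circuit $D$ is its number of gates, and $\var(v)$ is the set of variables occurring in the subcircuit rooted at the gate $v$. The circuit is a {\DNNF} if $\var(u_1)\cap\var(u_2)=\emptyset$ for the children $u_1,u_2$ of each {\ANDg}-gate. It is a {\dDNNF} if, moreover, no assignment satisfies both children of an {\ORg}-gate.

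\paragraph{Strong approximation.} All approximations in this paper are with respect to the uniform distribution.

\begin{definition}[\cite{dCM20}]
A function $g$ is a \emph{strong $\eps$-approximation} of $f$ if $|f\setminus g|+|g\setminus f|\le\eps|f|$. It is a \emph{weak $\eps$-approximation} if this sum is at most $\eps2^n$.
\end{definition}

The elements of $f\cap g$ are the \emph{true positives} and those of $g\setminus f$ are the \emph{false positives}. Our bounds depend on $g$ only through its \emph{overlap} with $f$, defined for $g\neq\emptyset$ by
\[
\Ov(f,g)=\frac{|f\cap g|^3}{|g|^2}.
\]

\begin{lemma}\label{lem:overlap}
Let $f\ne\emptyset$ and $0\le\eps<1$. If $g$ is a strong $\eps$-approximation of $f$, then $g\neq\emptyset$ and $\Ov(f,g)\ge(1-\eps)|f|/4$.
\end{lemma}
\begin{proof}
With $p=|f\cap g|$, the hypothesis reads $2p\ge(1-\eps)|f|+|g|$. Hence $|g|\le2p$. Since $|g|\ge p$, we also get $p\ge(1-\eps)|f|>0$. So $\Ov(f,g)\ge p/4\ge(1-\eps)|f|/4$.
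\end{proof}

\paragraph{Parity constraints.} A satisfiable \emph{system of parity constraints} is a non-empty set $f=\{\bx:H\bx=\mathbf b\}$, where $H$ is a matrix over $\F$ with columns indexed by $X$. It is a \emph{linear code} if $\mathbf b=\mathbf 0$. We write $C$ for the kernel of $H$, so $|f|=|C|$. For $S\subseteq X$, the matrix $H_S$ consists of the columns indexed by $S$, and $C_S$ is the space of vectors of $C$ that vanish outside $S$.

\paragraph{Vtrees and products.} A \emph{vtree} is a rooted tree in which every internal node has two children and whose leaves are in bijection with the variables. We identify a node with the set of variables below it. An internal node with children $S_1,S_2$ defines the partition $(S_1,S_2,S_3)$ with $S_3=X\setminus(S_1\cup S_2)$, which we call a \emph{split} of the vtree. The part $S_3$ may be empty. A \emph{product} over $(S_1,S_2,S_3)$ is a set $A_1\times A_2\times A_3$, where $A_i$ is a set of assignments to $S_i$. A \emph{rectangle} is defined in the same way with two parts.

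The following lemma is a three-part version of the certificate argument of Bova \emph{et al.}~\cite{BCMS16}. We prove it directly, since first making the circuit smooth would cost a factor $n$.

\begin{lemma}\label{lem:products}
Let $D$ be a {\DNNF} computing $g$. There is a family $\mathcal R$ of at most $2|D|$ subsets of $g$ with the following property. For every $\bx\in g$ there is a vtree on $X$ such that, for each of its splits, some $r\in\mathcal R$ contains $\bx$ and is a product over that split.
\end{lemma}
\begin{proof}
A \emph{certificate} is a tree obtained by unfolding $D$ from its output, keeping both children of every {\ANDg}-gate and one child of every {\ORg}-gate. Every $\bx\in g$ has a certificate all of whose gates it satisfies. Given an occurrence of a gate $v$ in a certificate, call the set of literals at the leaves outside its subtree a \emph{context} of $v$. A context has no variable in $\var(v)$, because each of its leaves branches off from the path to $v$ at an {\ANDg}-gate.

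Let $A_v$ be the set of assignments to $\var(v)$ that satisfy $v$. Let $B_v$ be the set of assignments to $X\setminus\var(v)$ that satisfy all literals of some context of $v$. Evaluating the corresponding certificate upwards shows that $A_v\times B_v\subseteq g$. The family $\mathcal R$ consists of the following subsets of $g$:
\begin{itemize}
\item $A_{u_1}\times A_{u_2}\times B_v$, for each {\ANDg}-gate $v$ with children $u_1,u_2$;
\item $A_u\times\F^{\var(v)\setminus\var(u)}\times B_v$, for each {\ORg}-gate $v$ and each child $u$ of $v$;
\item $g=A_o\times\F^{X\setminus\var(o)}$ itself, where $o$ is the output gate.
\end{itemize}
At least one gate is an input, so $|\mathcal R|\le2|D|$.

Fix $\bx\in g$ and a certificate satisfied by $\bx$. Going upwards, we build a vtree on $\var(v)$ for each gate $v$ of the certificate. An input gives a leaf. At an {\ANDg}-gate we join the two vtrees under a new root. At an {\ORg}-gate $v$ with retained child $u$ we attach the variables of $\var(v)\setminus\var(u)$ one at a time, each time creating a root whose children are the old root and a new leaf. In the end we attach $X\setminus\var(o)$ in the same way.

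Each internal node is created at an {\ANDg}-gate, at an {\ORg}-gate or in the last step. The corresponding set in the list above contains $\bx$ and is a product over the split of that node.
\end{proof}

\section{Large DNNFs for Parity Constraints}\label{sec:all}

In this section, $f$ is an arbitrary satisfiable system of parity constraints. We show that one parameter governs both its exact and its approximate compilation. It is the constraint complexity of tree realizations of codes, studied by Forney~\cite{For03} and Kashyap~\cite{Kas09}.

\begin{definition}
The \emph{width} of a partition $(S_1,S_2,S_3)$ of $X$ is
\[
\dim C-\dim C_{S_1}-\dim C_{S_2}-\dim C_{S_3}.
\]
We let $\kappa(f)$ be the minimum, over all vtrees on $X$, of the largest width of a split.
\end{definition}

\begin{theorem}\label{thm:all}
Let $f$ be a satisfiable system of parity constraints on $n$ variables and let $0\le\eps<1$.
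\begin{enumerate}
\item[a)] Every {\DNNF} $D$ computing a strong $\eps$-approximation of $f$ satisfies $|D|^3\ge(1-\eps)2^{\kappa(f)}/32$.
\item[b)] The function $f$ has a {\dDNNF} of size $O(n2^{\kappa(f)})$.
\end{enumerate}
Hence, if a {\DNNF} of size $s$ strongly $\eps$-approximates $f$, then a {\dDNNF} of size $O(ns^3/(1-\eps))$ computes $f$ exactly.
\end{theorem}

For the lower bound, we do not add up false positives. We only use that no product contained in $g$ is larger than $g$, and that a small product contains few models of $f$.

\begin{lemma}\label{lem:oneproduct}
If $r$ is a product over a partition of width $w$, then $|r\cap f|^3\le2^{-w}|r|^2|f|$.
\end{lemma}
\begin{proof}
Write $r=A_1\times A_2\times A_3$. Two models of $f$ that agree outside $S_3$ differ by an element of $C_{S_3}$. Thus $|r\cap f|\le|A_1||A_2||C_{S_3}|$. Multiply this inequality by its two symmetric versions and use $|C_{S_1}||C_{S_2}||C_{S_3}|=2^{-w}|f|$.
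\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
a) Let $D$ compute $g$. Every vtree has a split of width at least $\kappa(f)$. By Lemma~\ref{lem:products}, $g$ is therefore a union of at most $2|D|$ products over partitions of width at least $\kappa(f)$. Each has at most $|g|$ elements, so Lemma~\ref{lem:oneproduct} gives
\[
|f\cap g|\le2|D|\bigl(2^{-\kappa(f)}|g|^2|f|\bigr)^{1/3}.
\]
Equivalently, $8|D|^3\ge2^{\kappa(f)}\Ov(f,g)/|f|$. Now apply Lemma~\ref{lem:overlap}.

b) We write Forney's minimal tree realization~\cite{For03} as a circuit. Fix a vtree attaining $\kappa(f)$. For each node $S$ and each $\sigma\in\{H_S\bx_S:\bx\in f\}$, we build a gate $[S,\sigma]$ over $S$ that accepts $\ba$ if and only if $H_S\ba=\sigma$. For a leaf $S=\{x\}$ this gate is $x$, $\neg x$ or $x\vee\neg x$.

For a node $S$ with split $(S_1,S_2,S_3)$, let
\[
P=\{(H_{S_1}\bx_{S_1},H_{S_2}\bx_{S_2}):\bx\in f\}.
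\]
We define $[S,\sigma]$ as the disjunction of $[S_1,\sigma_1]\wedge[S_2,\sigma_2]$ over all $(\sigma_1,\sigma_2)\in P$ with $\sigma_1+\sigma_2=\sigma$. The disjuncts are mutually exclusive, and each implies $H_S\ba=\sigma$. Conversely, if $H_S\ba=\sigma=H_S\bx_S$ with $\bx\in f$, then replacing $\bx_S$ by $\ba$ gives a model of $f$. So the pair belonging to $\ba$ is in $P$ and $\ba$ is accepted.

The linear map defining $P$, restricted to $C$, has kernel $C_{S_1}\oplus C_{S_2}\oplus C_{S_3}$. Hence $|P|\le2^{\kappa(f)}$, and each node contributes $O(2^{\kappa(f)})$ gates. The gate $[X,\mathbf b]$ computes $f$.
\end{proof}

We give two applications. Recall that a \emph{Tseitin formula} on a graph has one variable per edge and prescribes, for each vertex, the parity of the sum of the incident variables.

\begin{corollary}\label{cor:examples}
Fix $0\le\eps<1$. Every {\DNNF} computing a strong $\eps$-approximation of $f$ has size
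\begin{enumerate}
\item[a)] $\Omega(2^{m/3})$, if $f$ is a linear code with an $m\times n$ check matrix in which every set of at least $n/3$ columns has rank at least $m-1$;
\item[b)] $\Omega(2^{2k/9})$, if $f$ is a satisfiable Tseitin formula on a simple graph of treewidth $k\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $S\subseteq X$ put
\[
\lambda(S)=\dim C-\dim C_S-\dim C_{X\setminus S}=\rk(H_S)+\rk(H_{X\setminus S})-\rk(H).
\]
Since $C_{S_2}\oplus C_{S_3}\subseteq C_{X\setminus S_1}$, a split has width at least $\lambda(S_1)$, and likewise at least $\lambda(S_2)$. By Theorem~\ref{thm:all}, it suffices to find in every vtree a non-root node $S$ for which $\lambda(S)$ is large.

For a), descend from the root to the larger child until $|S|\le2n/3$. Then $|S|\ge n/3$, so $\lambda(S)\ge2(m-1)-m=m-2$.

For b), $H$ is the incidence matrix of the graph. The minimum over all vtrees of $\max_S\lambda(S)+1$ is by definition the branchwidth of its cycle matroid. For a simple graph that contains a cycle, this equals the branchwidth of the graph~\cite{HM07}, which is at least $2(k+1)/3$~\cite{RS91}. So $\kappa(f)\ge(2k-1)/3$.
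\end{proof}

With $m=n/100$, the codes in a) are exactly those used in~\cite{dCM20}. On $3$-regular expanders, b) gives explicit $3$-{\CNF} formulas of linear size whose strong approximations need {\DNNF}s of size $2^{\Omega(n)}$.

\section{Scattered Functions}\label{sec:scattered}

The proof of Theorem~\ref{thm:all} looks at one product at a time, and such arguments lose a polynomial. To see why, divide the models of any function $f$ into groups of size at most $\sqrt{|f|}$. For any partition into two parts, each group lies in a rectangle with at most $|f|$ elements. So $O(\sqrt{|f|})$ rectangles, none of them larger than $f$, suffice to cover $f$. To prove a bound of order $|f|$, we must show that different products cannot share too many false positives. The following property will ensure this.

\begin{definition}
A function $f$ is \emph{$(t,\rho,L)$-scattered} if
\begin{enumerate}
\item[a)] every ball of radius $\rho$ contains at most $L$ models of $f$, and
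\item[b)] every assignment to $t$ variables extends to at most $L$ models of $f$.
\end{enumerate}
\end{definition}

In the language of coding theory, $f$ is list decodable from $\rho$ errors and from $n-t$ erasures. We will need $L$ to be constant and $t/(2\rho)$ to be bounded away from $1$ from below. Large minimum distance is one way to achieve this.

\begin{lemma}\label{lem:distance}
Every linear code of length $n$ and minimum distance at least $0.45n$ is $(\lceil n/3\rceil,n/5,2)$-scattered.
\end{lemma}
\begin{proof}
A ball of radius $n/5$ contains at most one code word. If a subcode of dimension two vanished on $\lceil n/3\rceil$ coordinates, its three non-zero words would have total weight at most $2\cdot2n/3<3\cdot0.45n$, which is impossible. So each projection to that many coordinates has a kernel of size at most two.
\end{proof}

For the main theorem we want a higher rate and short constraints. That sparse random codes achieve list decoding capacity is due to Mosheiff \emph{et al.}~\cite{MRRSW20}. We include a short proof of the variant we need, based on the linear independence argument of Zyablov and Pinsker~\cite{ZP81}.

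\begin{lemma}\label{lem:codes}
Let $0<R<\tau<1$ and $0<\beta<1/2$ satisfy $h(\beta)<1-R$. There are constants $L$ and $d$ such that, for all large $n$, some linear code of length $n$ and dimension $\lfloor Rn\rfloor$ is $(\lceil\tau n\rceil,\beta n,L)$-scattered and is defined by $O(n)$ parity constraints on at most $d$ variables each.
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $3\eta\le\min(\tau-R,\,1-R-h(\beta))$. Let $\mathcal Z$ be the family of all balls of radius $\beta n$ and all subcubes obtained by fixing $\lceil\tau n\rceil$ variables. Then $|\mathcal Z|\le2^n+3^n\le4^n$. A ball has at most $2^{h(\beta)n}$ elements, so every set in $\mathcal Z$ has at most $2^{(1-R-3\eta)n}$ elements.

We use the following result of Gallager~\cite{Gal63}. For every $\eta>0$ there are $0<\delta<1/2$ and $d_0$ such that, for all large $n$, some linear code $C^0$ of length $n$ and minimum distance at least $\delta n$ is defined by at most $\eta n$ constraints on at most $d_0$ variables each. (Gallager's lengths are multiples of $d_0$; for other lengths, set the remaining variables to $0$.)

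Let $\ell=\lceil4/\eta\rceil$ and choose an odd $d\ge d_0$ with $(1-2\delta)^d\le2^{-\ell}$. We add to the constraints of $C^0$ another $m=\lceil(1-R-2\eta)n\rceil\le n$ constraints of the form $x_{i_1}+\dots+x_{i_d}=0$, where all indices are independent and uniform.

Fix $\ell$ linearly independent words of $C^0$ and let $V$ be their span. One random constraint is satisfied by all of them with probability
\[
2^{-\ell}\sum_{\bz\in V}\mathrm E\bigl[(-1)^{z_{i_1}+\dots+z_{i_d}}\bigr]
=2^{-\ell}\sum_{\bz\in V}\Bigl(1-\frac{2\,\mathrm{wt}(\bz)}{n}\Bigr)^d
\le2^{-\ell}+(1-2\delta)^d\le2^{1-\ell}.
\]
Here we used that $d$ is odd and that every non-zero $\bz\in V$ has weight $\mathrm{wt}(\bz)\ge\delta n$. Consequently, the probability that some set of $\mathcal Z$ contains $\ell$ linearly independent words of the resulting code is at most
\[
4^n\cdot2^{\ell(1-R-3\eta)n}\cdot2^{(1-\ell)m}\le2^{(3-\ell\eta)n}\le2^{-n}.
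\]
Fix an outcome for which this does not happen. Then every set of $\mathcal Z$ contains at most $L=2^{\ell-1}$ code words.

For large $n$ there are at most $\eta n+m\le(1-R)n$ constraints, so the dimension is at least $Rn$. We add constraints $x_i=0$ one by one until it is exactly $\lfloor Rn\rfloor$. Removing models keeps a function scattered.
\end{proof}

\section{Tight Bounds for Strong Approximations}\label{sec:tight}

We now show that a {\DNNF} strongly approximating a suitably scattered function can serve, on average, only a bounded number of true positives per gate. This follows from the next lemma, whose proof is given at the end of the section. The lemma does not require $f$ to be linear.

\begin{lemma}\label{lem:key}
Let $f$ be $(t,\rho,L)$-scattered with $2\le t\le n$ and $t<2\rho$, and put $\gamma=1-t/(2\rho)$. Every {\DNNF} $D$ computing a function $g\neq\emptyset$ satisfies
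\[
|D|\ge\frac{\gamma^2}{16L^3}\,\Ov(f,g).
\]
\end{lemma}

The matching upper bound lists code words and shares the terms from which they are assembled.

\begin{lemma}\label{lem:upper}
Let $f$ be a linear code of length $n$, let $0\le\eps<1$ and assume that $N=(1-\eps)|f|\ge2$. Then some strong $\eps$-approximation of $f$ has a {\dDNNF} of size $O(Nn/\log N)$.
\end{lemma}
\begin{proof}
Let $g$ be a subcode of dimension $j=\lceil\log N\rceil$. It has no false positives and misses at most $\eps|f|$ models. Divide $X$ into $b=\lceil n/j\rceil$ blocks of at most $j$ variables. For each block, compute all complete terms on that block with $O(2^j)$ gates, adding one variable at a time. Each word of $g$ is a decomposable conjunction of $b$ such terms, and the disjunction of the $2^j$ words is deterministic. The total size is $O(b2^j)=O(Nn/\log N)$.
\end{proof}

We can now prove our main result. Its hypothesis holds for $R=0.34$, since $h(0.17)<0.658$.

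\begin{theorem}\label{thm:main}
Let $0<R<1$ satisfy $R+h(R/2)<1$. There are constants $c,c',d>0$ such that, for all large $n$, there is a linear code $f$ of length $n$ with $M=2^{\lfloor Rn\rfloor}$ models that is defined by a $d$-{\CNF} with $O(n)$ clauses and has the following properties.
\begin{enumerate}
\item[a)] Every {\DNNF} computing a function $g\ne\emptyset$ has size at least $4c\,\Ov(f,g)$.
\item[b)] For all $0\le\eps<1$, every {\DNNF} computing a strong $\eps$-approximation of $f$ has size at least $c(1-\eps)M$.
\item[c)] For all $0\le\eps\le1-M^{-1/2}$, some strong $\eps$-approximation of $f$ has a {\dDNNF} of size at most $c'(1-\eps)M$.
\end{enumerate}
\end{theorem}
\begin{proof}
By continuity of $h$, there is $\beta$ with $R/2<\beta<1/2$ and $h(\beta)<1-R$. Choose $\tau$ with $R<\tau<2\beta$ and take $f$ from Lemma~\ref{lem:codes}. Each of its constraints can be written with at most $2^{d-1}$ clauses of width at most $d$.

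For $t=\lceil\tau n\rceil$ and $\rho=\beta n$, the number $\gamma=1-t/(2\rho)$ tends to the positive constant $1-\tau/(2\beta)$. So Lemma~\ref{lem:key} gives a), and b) follows by Lemma~\ref{lem:overlap}. In c) we have $\log((1-\eps)M)\ge\lfloor Rn\rfloor/2$, so Lemma~\ref{lem:upper} gives the claimed size.
\end{proof}

The constant $0$ is a weak $2^{-(1-R)n}$-approximation of $f$. Thus the separation between weak and strong approximation from~\cite{dCM20} holds for {\DNNF} too. Part a) also covers much poorer approximations. If $g$ accepts at least $2^{-\alpha n}M$ models of $f$ and has at most $2^{\alpha n}M$ models in total, then it needs {\DNNF}s of size $\Omega(2^{(R-5\alpha)n})$.

Using Lemma~\ref{lem:distance} in place of Lemma~\ref{lem:codes}, so that $\gamma$ tends to $1/6$, the same proof gives the following.

\begin{corollary}\label{cor:explicit}
Fix $0\le\eps<1$. For linear codes $f$ of length $n$, dimension $\Omega(n)$ and minimum distance at least $0.45n$, the smallest {\DNNF} computing a strong $\eps$-approximation has size $\Theta(|f|)$.
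\end{corollary}

Such codes can be constructed in deterministic polynomial time~\cite{NN93}. So there are also explicit functions with a tight exponential bound, at a smaller rate.

We turn to the proof of Lemma~\ref{lem:key}. Let $f,g,t,\rho,L,\gamma$ be as in its statement and let $p=|f\cap g|$. We may assume that $p>0$. Put
\[
B=\frac{2L|g|}{p},
\]
and call a true positive \emph{isolated} if at most $B$ models of $g$ lie within distance $\rho$ of it. This notion refers neither to a gate nor to a partition, which is why overlapping products will cause no difficulty.

\begin{claim}\label{cl:many}
At least $p/2$ true positives are isolated.
\end{claim}
\begin{proof}
Every model of $g$ is within distance $\rho$ of at most $L$ models of $f$. So at most $L|g|$ pairs in $f\times g$ have distance at most $\rho$. A true positive that is not isolated is the first entry of more than $B$ of these pairs. Hence there are at most $L|g|/B=p/2$ such true positives.
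\end{proof}

\begin{claim}\label{cl:few}
Let $r\subseteq g$ be a product over $(S_1,S_2,S_3)$, where $|S_1|,|S_2|\le t\le|S_1|+|S_2|$. Then $r$ contains at most $L(B/\gamma)^2$ isolated true positives.
\end{claim}
\begin{proof}
Let $I$ be the set of isolated true positives in $r$ and assume that $I\ne\emptyset$. Fix $i\in\{1,2\}$ and let $A=\{\bx_{S_i}:\bx\in I\}$. Call an ordered pair $(\ba,\ba')\in A\times A$ \emph{close} if its entries have distance at most $\rho$. We count close pairs in two ways.

Given $\ba\in A$, choose $\bx\in I$ with $\bx_{S_i}=\ba$. For each close pair $(\ba,\ba')$, replace $\bx_{S_i}$ by $\ba'$. Since $r$ is a product, the result belongs to $r$ and hence to $g$. These assignments are distinct and lie within distance $\rho$ of $\bx$. As $\bx$ is isolated, there are at most $B$ of them. So there are at most $B|A|$ close pairs.

For the other direction we use the averaging argument behind the Plotkin bound~\cite{Plo60}. Two independent uniform elements of $A$ differ in a given coordinate with probability $2q(1-q)\le1/2$, where $q$ is the frequency of $1$ in that coordinate. Their expected distance is thus at most $t/2$. By Markov's inequality, it exceeds $\rho$ with probability at most $t/(2\rho)$. So there are at least $\gamma|A|^2$ close pairs.

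It follows that $|A|\le B/\gamma$ for both values of $i$. The elements of $I$ therefore have at most $(B/\gamma)^2$ different restrictions to $S_1\cup S_2$. This set has at least $t$ variables, so each restriction extends to at most $L$ models of $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
In any vtree on $X$, consider a lowest node with at least $t$ variables. It exists and is internal because $2\le t\le n$, and its split satisfies the size conditions of Claim~\ref{cl:few}. By Lemma~\ref{lem:products}, $g$ is thus a union of at most $2|D|$ products to which Claim~\ref{cl:few} applies. They cover all isolated true positives, so Claim~\ref{cl:many} gives
\[
\frac p2\le2|D|\cdot\frac{LB^2}{\gamma^2}=|D|\cdot\frac{8L^3|g|^2}{\gamma^2p^2}.
\]
Rearranging proves the lemma.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that lower bounds for strong approximation do not depend on determinism. For suitable codes, including some defined by {\CNF} formulas of bounded width, we determined the size of the best approximating {\DNNF} up to a constant factor. For all satisfiable systems of parity constraints and fixed $\eps<1$, we determined it up to a polynomial.

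Two quantitative questions remain. The condition $R+h(R/2)<1$ comes from list decoding, and we do not know whether Theorem~\ref{thm:main} extends to all rates below $1/2$. Nor do we know whether the cube in Theorem~\ref{thm:all} can be replaced by a linear dependence on $s$.

Finally, the question of de~Colnet and Mengel can also be asked for weak approximation with constant error, and our results do not answer it in that form. Both of our arguments need the approximating function to have few models. Is there an explicit function whose weak $\eps$-approximations, for some constant $\eps>0$, all need {\DNNF}s of superpolynomial size?

\begin{thebibliography}{99}
\small

\bibitem{BSW02} B.~Bollig, M.~Sauerhoff and I.~Wegener. On the nonapproximability of Boolean functions by OBDDs and read-$k$-times branching programs. \emph{Information and Computation} 178, 2002.

\bibitem{BCMS16} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. Knowledge compilation meets communication complexity. \emph{IJCAI}, 2016.

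\bibitem{CT20} K.~Chubarian and G.~Tur\'an. Interpretability of Bayesian network classifiers: OBDD approximation and polynomial threshold functions. \emph{ISAIM}, 2020.

\bibitem{Dar01} A.~Darwiche. Decomposable negation normal form. \emph{Journal of the ACM} 48, 2001.

\bibitem{DM02} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{Journal of Artificial Intelligence Research} 17, 2002.

\bibitem{dCM20} A.~de~Colnet and S.~Mengel. Lower bounds for approximate knowledge compilation. \emph{IJCAI}, 2020. arXiv:2011.13721.

\bibitem{dCM21} A.~de~Colnet and S.~Mengel. Characterizing Tseitin-formulas with short regular resolution refutations. \emph{SAT}, 2021.

\bibitem{DHJSS04} P.~\v{D}uri\v{s}, J.~Hromkovi\v{c}, S.~Jukna, M.~Sauerhoff and G.~Schnitger. On multi-partition communication complexity. \emph{Information and Computation} 194, 2004.

\bibitem{For03} G.~D.~Forney, Jr. Codes on graphs: constraint complexity of cycle-free realizations of linear codes. \emph{IEEE Transactions on Information Theory} 49, 2003.

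\bibitem{Gal63} R.~G.~Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{GS12} S.~B.~Gashkov and I.~S.~Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. \emph{Sbornik: Mathematics} 203, 2012.

\bibitem{GKMSVV11} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. \emph{FOCS}, 2011.

\bibitem{HM07} I.~V.~Hicks and N.~B.~McMurray, Jr. The branchwidth of graphs and their cycle matroids. \emph{Journal of Combinatorial Theory, Series B} 97, 2007.

\bibitem{IRS22} D.~Itsykson, A.~Riazanov and P.~Smirnov. Tight bounds for Tseitin formulas. \emph{SAT}, 2022.

\bibitem{Kas09} N.~Kashyap. On minimal tree realizations of linear codes. \emph{IEEE Transactions on Information Theory} 55, 2009. arXiv:0711.1383.

\bibitem{LC25} J.~Leland and Y.~Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

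\bibitem{MdC24} K.~S.~Meel and A.~de~Colnet. \#CFG and \#DNNF admit FPRAS. arXiv:2406.18224, 2024.

\bibitem{Men16} S.~Mengel. Parameterized compilation lower bounds for restricted CNF-formulas. \emph{SAT}, 2016. arXiv:1604.06715.

\bibitem{MRRSW20} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas and M.~Wootters. LDPC codes achieve list decoding capacity. \emph{FOCS}, 2020.

\bibitem{NN93} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing} 22, 1993.

\bibitem{Plo60} M.~Plotkin. Binary codes with specified minimum distance. \emph{IRE Transactions on Information Theory} 6, 1960.

\bibitem{RS91} N.~Robertson and P.~D.~Seymour. Graph minors X: obstructions to tree-decomposition. \emph{Journal of Combinatorial Theory, Series B} 52, 1991.

\bibitem{Sau03} M.~Sauerhoff. Approximation of Boolean functions by combinatorial rectangles. \emph{Theoretical Computer Science} 301, 2003.

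\bibitem{SSW03} A.~Silverberg, J.~Staddon and J.~L.~Walker. Applications of list decoding to tracing traitors. \emph{IEEE Transactions on Information Theory} 49, 2003.

\bibitem{ZP81} V.~V.~Zyablov and M.~S.~Pinsker. List concatenated decoding. \emph{Problemy Peredachi Informatsii} 17, 1981.

\end{thebibliography}

\end{document}
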